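# Parallel Bayesian optimization with Gaussian process ensembles can match every sequential policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian optimization (BO) is often run on many workers at once, and with an ensemble of Gaussian process (GP) priors in place of one preselected kernel. These practices pull against each other: finding the right prior is an adaptive search, and parallel evaluation delays the feedback it needs. Existing analyses bound particular parallel algorithms by an information gain. This paper shows that *every* sequential policy can be parallelized. Given any $M$ GP priors on $N$ points and any sequential policy with horizon $T$, we construct a policy that uses $\mathrm{polylog}(MNT)$ batches. Under each prior, its regret is at most $\mathrm{polylog}(MNT)$ times the sum of $\sqrt T$ and the sequential regret under that prior. Using $K$ workers adds $K\,\mathrm{polylog}(MNT)$. Since $M$ enters only through its logarithm, the result covers fully Bayesian BO with continuous hyperpriors. Lower bounds show that the number of batches must grow with $\log M$, and that $\sqrt T$ cannot be replaced by a smaller power of $T$.

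**Index Terms.** Bayesian optimization, Gaussian process ensembles, parallel evaluation, adaptivity, Bayesian regret analysis

## 1 Introduction

Tuning a learning algorithm, screening molecules and calibrating a controller all require maximizing a function that can only be evaluated slowly and with noise. BO chooses the evaluations with the help of a prior, usually a GP. Two departures from the textbook setup are common. The kernel is unknown, so the prior becomes an ensemble (E) of GPs. Evaluations are slow, so many are run at once. Lu, Polyzos, Li and Giannakis [1] combined the two in a parallel form of Thompson sampling (TS).

How much does parallel operation cost with an ensemble? For one GP, the posterior covariance does not depend on the outputs, so the effect of a batch can be computed in advance. An ensemble loses this property. Which points are informative depends on which prior is right, and an ensemble can encode an arbitrary decision tree. Information-gain bounds do not answer the question, because a good sequential policy may be far below them. The goal of this work is to compare parallel operation directly with the best that sequential operation can do.

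### 1.1 Related works

**Ensemble BO.** The analysis of EGP-TS in [1] builds on TS with mixture priors [2]. Sandberg and Haghir Chehreghani identified gaps in its sequential and parallel proofs [3], and gave a corrected sequential analysis [4]. Ziomek et al. [5] obtained sequential regret $\tilde O(\sqrt{MT(1+\gamma_T)})$ by prior elimination, where $\gamma_T$ is the largest information gain in the dictionary. Bayesian selection among base algorithms is studied in [6], sequentially and at a cost polynomial in their number.

**Parallel BO.** For a known kernel, the bounds in [7], [8] carry a factor that grows with the number of workers, which an initialization phase can remove. For functions in a known reproducing kernel Hilbert space (RKHS), few batches attain the information-gain rate [9], and the cost of delay for TS is additive [10]. Batched finite-armed bandits are treated in [11]. These results match particular regret bounds. To our knowledge, no published result matches an arbitrary sequential policy under an unknown GP prior.

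**Limited adaptivity.** Replacing a decision tree by a randomly drawn path is a standard device in stochastic probing [12], and round-limited stochastic covering is studied in [13]. Querying against a consensus hypothesis in order to halve the candidate set is classical in exact learning [14]. We use both devices.

**Tools.** Tracking posterior uncertainty at plausible maximizers follows [15], [16]. Lemma 4 is an anti-concentration estimate in the spirit of [17]. We also use square-root likelihood ratios [18] and a self-normalized inequality [19].

### 1.2 Contributions

- **c1)** Any sequential policy for any GP ensemble is converted into one with polylogarithmically many batches. Its regret is preserved under every prior simultaneously, up to a polylogarithmic factor and an additive $\tilde O(\sqrt T)$.
- **c2)** With $K$ workers, the sequential Bayes-optimal regret is matched in the same sense at an extra cost $\tilde O(K)$. This extends to continuous domains and hyperpriors.
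- **c3)** The main technical step shows that adaptive querying helps by only logarithmic factors in telling GP priors apart.
- **c4)** Two lower bounds show that the dependence on $\log M$ and the power $\sqrt T$ are necessary.

**Relation with [1].** The parallel bounds stated in [1] have order $\sqrt{\rho_KMT\gamma_T\log T}$, where $\rho_K$ is a ratio of posterior variances. Here there is no $\rho_K$, the benchmark is the actual regret of any sequential policy, and parallelization costs only logarithmic factors in $M$. We construct a new policy and make no claim about parallel EGP-TS itself.

**Notation.** A *design* is a vector $\nu\in[0,\infty)^{\mathcal X}$, and an integer design is a multiset of queries. Write $|\nu|=\sum_x\nu(x)$ and $g(\nu)=\sum_x\nu(x)g(x)$. The symbol $\lesssim$ hides a universal constant. Throughout,
$$L:=\lceil c_0\log(2MNT)\rceil,$$
where $c_0$ is a sufficiently large universal constant. A quantity is *negligible* if it is at most $e^{-L/4}$ times a fixed power of $LMNT$.

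## 2 Preliminaries

Let $\mathcal X$ have $N$ points, and let $f^*=\max_xf(x)$. Evaluating $x_t$ returns $y_t$, which is $f(x_t)$ plus independent Gaussian noise. Each *expert* $m\in\mathcal M=\{1,\dots,M\}$ supplies a prior $\mathcal{GP}(\mu_0^m,\kappa^m)$. The regret of a policy $\mathsf A$ under expert $m$ is
$$\mathcal{BR}_m(\mathsf A):=\sum_{t=1}^T\mathbb E_m[f^*-f(x_t)].$$
Under the EGP prior with weights $w_0^m$, the Bayesian regret is $\mathcal{BR}(\mathsf A)=\sum_mw_0^m\,\mathcal{BR}_m(\mathsf A)$.

A policy uses $J$ *batches* if its evaluations form at most $J$ consecutive blocks. The size and points of each block must be chosen from the outputs of earlier blocks and from private randomness.

### 2.1 GP posteriors and what a batch teaches

Fix a sequential policy $\mathsf A$. For a Gaussian law $P=\mathcal N(\mu,\Sigma)$ of $f$, set
$$\Delta(x)=\mathbb Ef^*-\mu(x),\qquad G=\min_x\Delta(x).$$
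Let $V$ be the expected regret of $\mathsf A$ when it is started afresh on $f\sim P$.

Let $\pi$ be the law of the maximizer, with ties broken in a fixed order. Let $s(u,x)$ be the standard deviation of $f(u)-f(x)$, and $s_\nu(u,x)$ its value after observing an integer design $\nu$. Define
$$\Phi=\frac1T+\min_x\sum_u\pi(u)s(u,x),\qquad \mathrm{pr}(\nu)=\frac1\Phi\sum_u\pi(u)\big[s(u,\hat x)-s_\nu(u,\hat x)\big],$$
where $\hat x$ attains the minimum. The *progress* $\mathrm{pr}(\nu)$ lies in $[0,1]$ and increases with $\nu$. The posterior law of the maximizer has mean $\pi$, so observing $\nu$ gives
$$\mathbb E\,\Phi_{\rm new}\le(1-\mathrm{pr}(\nu))\,\Phi.\tag{1}$$

A superscript $a$ refers to the current posterior $P^a$ of expert $a$. Let $h_\nu(a,b)$ be the Hellinger distance between the laws of the outputs of $\nu$ under $P^a$ and $P^b$, normalized as $h^2=1-\int\sqrt{pq}$. Thus $\mathrm{pr}$ measures learning within an expert, and $h$ measures learning about which expert is right.

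## 3 Ensemble GPs with rehearsed batches

The proposed policy, EGP-R, rehearses $\mathsf A$ on simulated data and turns the rehearsal into one real batch.

### 3.1 Rehearsal

A rehearsal takes a nonempty group $\mathcal G\subseteq\mathcal M$, a length $1\le n\le T$ and a budget $B\ge L^2$. Let the *price* $w(x)$ be a median of $\{\Delta^a(x):a\in\mathcal G\}$.

**s1)** Draw $a\in\mathcal G$ uniformly, draw a function from $P^a$, and simulate $\mathsf A$ on it from its initial state. Let $\nu_t$ be the first $t$ queries. Stop at the first step $\ell$ with $w(\nu_\ell)>L^{11}B$ or $\ell=n$. Call $\nu=\nu_\ell$ the *path*. The rehearsal *overspends by step* $t$ if $w(\nu_{t\wedge\ell})>L^{11}B$.

For any $a\in\mathcal M$, let $Q^a$ be the law of this stopped transcript when the function is drawn from $P^a$. Let $\bar Q$ be the average of $Q^a$ over $\mathcal G$. Let $\mathcal F_t$ be generated by the transcript through step $t$, together with $x_{t+1}$ if $t<\ell$.

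**s2)** Form the forecasts of the path and their coordinatewise *envelope*,
$$\bar\nu_t=\mathbb E_{\bar Q}[\nu\mid\mathcal F_{t-1}],\qquad \nu^+=\max_{1\le t\le n}\bar\nu_t .$$

**s3)** Set $\hat\nu=\nu+\mathrm{Poisson}(\nu^+)$, with independent coordinates. If $|\hat\nu|>L^{29}n$, reset $\hat\nu=\nu$.

Each $\bar\nu_t(x)$ is a martingale in $[0,T]$. Integrating Doob's maximal inequality from $1/N$ to $T$ gives $\mathbb E\nu^+(x)\le1/N+L\,\mathbb E\nu(x)$. When the members of $\mathcal G$ have $\|\mu^a\|_\infty\le L$ and variances at most one, we have $w\le3L$, and hence
$$\mathbb E\,w(\hat\nu)\le L^{13}B,\qquad \Pr(\text{reset})\le L^{-27}.\tag{2}$$
For $m\in\mathcal M$, define the following expectations over the rehearsal:
$$\overline{\mathrm{pr}}(m)=\mathbb E\,\mathrm{pr}^m(\hat\nu),\qquad \mathrm{sep}(m)=\frac1{|\mathcal G|}\sum_{a\in\mathcal G}\mathbb E\,h^2_{\hat\nu}(m,a).$$

### 3.2 Parallel EGP-R

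A batch that most experts consider cheap may be expensive under the true one. EGP-R therefore precedes it with pilot batches of doubling size. Their outputs are compared with a running lower estimate $\underline f$ of $f^*$.

**Algorithm 1 (EGP-R).** Initialize $n=1$, $B=L^2\sqrt T$, $\underline f=-L$ and $\mathcal G=\mathcal M$, with no strikes against any expert. Run up to $L^3$ *epochs* of the following form.

1. Condition every expert on all data collected so far. Reset its likelihood to one and its progress total to zero.
2. Repeat for $L^{36}$ *rounds*:
   - **Prune.** Remove $a$ from $\mathcal G$ if $V^a>B$, if $\|\mu^a\|_\infty>L$, if its progress total exceeds $L$, if it has $L$ strikes, or if its likelihood is below $e^{-L}$ times the largest in $\mathcal M$. If $\mathcal G$ becomes empty, double $B$, restore $\mathcal G=\mathcal M$, clear all strikes and end the epoch.
   - **Rehearse.** Draw $\nu$ and $\hat\nu$ by s1)–s3).
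   - **Pilot.** For $b=1,2,4,\dots$ up to $|\hat\nu|$, evaluate a batch of $b$ independent points $z_i\sim\hat\nu/|\hat\nu|$. Expert $a\in\mathcal G$ *objects* if
     $$\sum_{i:\ \Delta^a(z_i)\le w(z_i)}(\underline f-y_i)>L^{53}B.$$
     If at least a quarter of $\mathcal G$ objects, give each objector a strike and end the epoch.
   - **Evaluate.** Evaluate the *main batch* $\hat\nu$. For every $a\in\mathcal M$, add $\overline{\mathrm{pr}}(a)$ to its progress total. Then update its posterior and likelihood using the main batch only.
3. If all rounds were completed, compute the average real output on each path of length $n$. Raise $\underline f$ to the largest such average minus $\sqrt{L/n}$, if that is an increase. Replace $n$ by $\min(2n,T)$.

The policy halts when $T$ evaluations have been made. Any evaluations left after the last epoch form one arbitrary batch.

**Remark 1 (Pilot data).** Pilot outputs enter the posteriors only at the next epoch. Within an epoch they decide only whether to stop. This prevents selection bias in the analysis.

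**Remark 2 (Scope).** All expectations in Algorithm 1 are treated as exact, and we make no claim about running time. The powers of $L$ are far too large for practical use. The results determine polynomial rates.

## 4 Bayesian regret analysis

**Assumption 1.** *The noise variance is one, and $|\mu_0^m(x)|\le1$ and $\kappa^m(x,x)\le1$ for all $m$ and $x$.*

No smoothness or stationarity is required. Other fixed noise variances $\sigma_n^2$ change only constants. If $\sigma_n>1$, rescale $f$. If $\sigma_n<1$, add noise to the outputs and let $\mathsf A$ repeat each query $\lceil\sigma_n^{-2}\rceil$ times.

Two lemmas drive the analysis. The first says that, under one GP, a policy cannot do much better than the best fixed point unless its queries make progress.

**Lemma 1 (Progress or regret).** *Let $P$ be Gaussian with variances at most one. Run $\mathsf A$ on $f\sim P$, and let $\nu_t$ be its first $t\le T$ queries. Then*

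*(i) $\mathbb E\,\Delta(\nu_t)\le27L(V+tG+1)$;*

*(ii) if $\mathbb E\,\mathrm{pr}(\nu_t)\le L^{-5}$, then $tG\le L^2(V+1)$.*

The second says that if one nonadaptive batch cannot separate an expert from the group, then neither can the adaptive policy.

**Lemma 2 (Faithful rehearsal).** *Suppose that $\|\mu^a\|_\infty\le L$ for all $a\in\mathcal G\cup\{m\}$. If $\mathrm{sep}(m)\le L^{-26}$, then $\mathrm{TV}(Q^m,\bar Q)\le L^{-7}$.*

**Theorem 1 (Every policy can be batched).** *Under Assumption 1, for every sequential policy $\mathsf A$, EGP-R uses at most $L^{40}$ batches and satisfies*
$$\mathcal{BR}_m(\text{EGP-R})\le L^{100}\big(\mathcal{BR}_m(\mathsf A)+\sqrt T\big)\qquad\text{for every }m\in\mathcal M.$$

**Proof sketch.** Only polylogarithmically many rounds of an epoch can separate the true expert from the group, or make appreciable progress. In the remaining rounds, Lemma 2 shows that the rehearsal resembles a run of $\mathsf A$ under the true posterior. Lemma 1 then shows that its path is cheap to replay on the real function. So a completed epoch of length $n$ brings $\underline f$ within about $(\mathcal{BR}_m(\mathsf A)+\sqrt T)/n$ of $f^*$. This lets the pilots control the regret at length $2n$. Each failed pilot counts against a quarter of the group, so failures are few. The full proof is in Sec. 6.1.

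With $K$ workers, we assume that the output of evaluation $t$ is available when evaluation $t+K$ is chosen. This includes synchronous operation and the asynchronous model analyzed in [1].

**Theorem 2 (Parallel setting).** *Under Assumption 1, for every sequential $\mathsf A$ there is a $K$-worker policy $\mathsf A_K$ with*
$$\mathcal{BR}_m(\mathsf A_K)\le L^{100}\big(\mathcal{BR}_m(\mathsf A)+\sqrt T\big)+L^{41}K\qquad\text{for every }m.$$
*The same holds on $\mathcal X=[0,1]^d$ for a continuum of priors indexed by $\alpha\in[0,1]^p$, provided that $\mu_0^\alpha(x)$ and $\kappa^\alpha(x,x')$ are jointly Hölder continuous in all arguments. In that case $L=O(\log 2T)$, with a constant depending on the family.*

Take $\mathsf A$ to be Bayes-optimal for the EGP prior, with regret $\mathcal{BR}^*$. Averaging over $m$ gives
$$\mathcal{BR}(\mathsf A_K)=\tilde O\big(\mathcal{BR}^*+\sqrt T+K\big)$$
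for arbitrary weights, and likewise for any hyperprior on $\alpha$. Every sequential regret bound also transfers. For example, when $M\le T$, the policy of [5] yields $\tilde O(\sqrt{MT(1+\gamma_T)}+K)$.

**Theorem 3 (Lower bounds).** *Let $T\ge2$. There are dictionaries satisfying Assumption 1 with the following properties, where $\mathcal{BR}$ uses uniform weights.*

*(a) For each integer $1\le r\le T$, there is one with $\log M\le r\log(4T)$ and $N=\mathrm{poly}(T)$ on which a sequential policy has regret $O(r\log^2T)$ under every expert. Every policy with at most $r$ batches has $\mathcal{BR}\ge T/2$. Every synchronous $K$-worker policy has $\mathcal{BR}\ge\min(T,rK)/2$.*

*(b) For all integers $1\le R,J\le T$, there is one with $M,N=\mathrm{poly}(T)$ on which a sequential policy has regret $O(R\log T)$ under every expert. Every policy with at most $J$ batches has $\mathcal{BR}\ge\frac14(RT/J)^{1/3}$.*

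By (a), the number of batches in Theorem 1 must grow polynomially in $\log M$. By (b) with $R\approx T^{1/2-\beta}$, the term $\sqrt T$ cannot be replaced by $T^{1/2-\beta}$ for any $\beta>0$.

## 5 Conclusions

Down to the regret level $\sqrt T$, polylogarithmically many batches achieve whatever a sequential policy achieves for a GP ensemble, up to polylogarithmic factors. Below that level, batching can cause a polynomial loss. Open directions include practical logarithmic factors, an efficient implementation, and whether $(RT)^{1/3}$ is the exact rate when the sequential regret $R$ is below $\sqrt T$.

## 6 Proofs

### 6.1 Proof of Theorem 1

A round starts at most $\log_2T+2$ batches before the horizon is reached. Hence there are at most $L^{40}$ batches in total.

Call a round *full* if its rehearsal overspends with $\bar Q$-probability at most $L^{-6}$. Call an expert $a$ *quiet* if $\|\mu^a\|_\infty\le L$, and both $\mathrm{sep}(a)$ and $\overline{\mathrm{pr}}(a)$ are at most $L^{-26}$. Both properties are determined before the rehearsal is drawn.

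**Lemma 3.** *(i) In a full round with $m$ quiet, with probability at least $1/2$ the path is* cheap for $m$*, meaning that $|\nu|=n$ and $\Delta^m(\nu)\le L^4(V^m+1)$.*

*(ii) In a round that is not full, at least a fraction $L^{-7}$ of $\mathcal G$ is not quiet.*

*Proof.* Suppose that $a$ is quiet, and that overspending by step $t\le n$ has $\bar Q$-probability at most $L^{-6}$. By Lemma 2, the first $t$ queries of the unstopped policy under $P^a$ have expected progress at most $L^{-26}+L^{-6}+L^{-7}\le L^{-5}$. Lemma 1(ii) gives
$$tG^a\le L^2(V^a+1).\tag{3}$$

For (i), take $a=m$ and $t=n$. By Lemma 1(i), the unstopped path under $P^m$ has $\mathbb E\Delta^m(\nu_n)\lesssim L^3(V^m+1)$. By Markov's inequality and Lemma 2, the rehearsed path is cheap with probability at least $1-O(1/L)-L^{-6}-L^{-7}\ge1/2$.

For (ii), let $0\le t<n$ be the largest step by which overspending has probability at most $L^{-6}$. A quiet $a\in\mathcal G$ has $V^a\le B$ and $G^a\le3L\le B$. By (3) and Lemma 1(i), $\mathbb E\Delta^a(\nu_{t+1})\lesssim L^3B$ under $P^a$. Put $\nu'=\nu_{(t+1)\wedge\ell}$. Markov's inequality and Lemma 2 give
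$$\bar Q\big(\Delta^a(\nu')>L^{11}B/4\big)\le2L^{-7}.$$
If (ii) failed, the average of this probability over all $a\in\mathcal G$ would be at most $3L^{-7}$.

On the other hand, the sum $\sum_x\nu'(x)w(x)\mathbb I(\Delta^a(x)\ge w(x))$ is at most $w(\nu')$, and its average over $a$ is at least $w(\nu')/2$. So at least a third of $\mathcal G$ has $\Delta^a(\nu')\ge w(\nu')/4$. Since $w(\nu')>L^{11}B$ with probability above $L^{-6}$, the averaged probability exceeds $L^{-6}/3$. This is a contradiction. ∎

We also need a **counting rule**. Suppose that $\mathcal G$ only shrinks, and that each member is charged at most $W$ in total. Then the average charge over $\mathcal G$ is at least $\eta$ on at most $2W(1+\log_2M)/\eta$ occasions. To see this, count separately within each dyadic range of $|\mathcal G|$.

Now fix the true expert $m$. Write $R=\mathcal{BR}_m(\mathsf A)$ and $\mathrm{gap}(x)=f^*-f(x)$.

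**Step 1: one epoch.** Extend each epoch to a *virtual epoch* by continuing its rounds with fresh noise, as if no pilot had stopped it and there were no horizon. It ends only when $\mathcal G$ is empty or $L^{36}$ rounds are done. Pilot outputs do not affect these rounds. Thus $P^m$ is the conditional law of $f$ given the real data before the epoch and the main outputs since. In particular, $V^m$ is a nonnegative martingale with mean $R$.

Except with negligible probability, the following hold in every round of every virtual epoch.

- (a) $\|\mu^m\|_\infty\le L$. Each $\mu^m(x)$ is a conditional expectation of $f(x)$, so it is sub-Gaussian.
- (b) The likelihood ratio $\Lambda^a$ of each expert $a$ to $m$ is at most $e^L$, by Ville's inequality.
- (c) The progress total of $m$ is at most $L$. By (1), $\Phi^m\exp(\sum\overline{\mathrm{pr}}(m))$ is a supermartingale, and $1/T\le\Phi^m\le3$.
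- (d) Each $a$ surviving the pruning has $\sum\mathbb Eh^2_{\hat\nu}(a,m)\le L$, summed over earlier rounds. The supermartingale $\sqrt{\Lambda^a}\exp(\sum\mathbb Eh^2_{\hat\nu}(a,m))$ stays below $e^{L/2}$, and a survivor has $\Lambda^a\ge e^{-L}$.

In each round, charge $a\in\mathcal G$ the amount $\overline{\mathrm{pr}}(a)+\mathbb Eh^2_{\hat\nu}(a,m)$. By pruning and (d), its total charge in the epoch is at most $2L+2$.

By the triangle inequality for $h$, the average of $\mathrm{sep}(a)$ over $\mathcal G$ is at most $4\,\mathrm{sep}(m)$. So, by Lemma 3(ii), a round that is not full has average charge at least $L^{-33}/4$. The same holds for a round with $\mathrm{sep}(m)>L^{-26}$. The counting rule allows $O(L^{35})$ such rounds. By (c), at most $L^{27}$ rounds have $\overline{\mathrm{pr}}(m)>L^{-26}$.

A virtual epoch that runs all $L^{36}$ rounds therefore has at least $L$ full rounds with $m$ quiet. By Lemma 3(i), it draws a cheap path except with negligible probability.

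Let $Z_j=\mathrm{gap}(\nu)$ for the first cheap path $\nu$ of virtual epoch $j$, and let $Z_j=0$ if there is none. The rehearsal is conditionally independent of $f$, so optional stopping gives $\mathbb EZ_j\le L^4(R+1)$. Hence $Z=\sum_jZ_j$ satisfies
$$\mathbb EZ\le L^7(R+1).\tag{4}$$

**Step 2: concentration.** Gaussian tail bounds and Chernoff bounds give the following, except with negligible probability.

- (e) $\|f\|_\infty\le L$.
- (f) Each path average in Algorithm 1 is within $\sqrt{L/n}$ of its noiseless value.
- (g) In each completed pilot batch, the noise in every objection sum is at most $\sqrt{LT}$ in absolute value.
- (h) The total gap $r_b$ of a pilot batch of size $b$ satisfies $b\bar g/2-L^3\le r_b\le2b\bar g+L^3$, where $\bar g=\mathrm{gap}(\hat\nu)/|\hat\nu|$.

A completed real epoch coincides with its virtual epoch, so it has evaluated a cheap path. By (e) and (f), at all times
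$$0\le n(f^*-\underline f)\le U:=2Z+4\sqrt{LT}+2L.\tag{5}$$

**Step 3: the true expert is rarely struck.** The pilots of a round have total size below $2|\hat\nu|$. By (2), their expected total gap on points with $\Delta^m(z)\le w(z)$ is at most $2L^{13}B$. Over a virtual epoch it is at most $2L^{49}B$.

If $\underline f\le f^*$ and (g) holds, an objection by $m$ requires this gap to exceed $L^{53}B/2$. Let $\mathcal H$ be the real history before the epoch. Given $\mathcal H$, expert $m$ is therefore struck with probability at most
$$5L^{-4}+\Pr(\underline f>f^*\mid\mathcal H).$$
The last term has negligible mean, so it is at most $L^{-4}$ in all epochs, except with negligible probability. Apart from that exception, $m$ receives $L$ strikes with probability at most $\binom{L^3}{L}(6L^{-4})^L\le(6/L)^L$.

Let $\mathcal E$ be the event that the conclusions of Steps 1 and 2 hold and that $m$ receives fewer than $L$ strikes. Its complement has negligible probability.

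**Step 4: epochs and budgets.** On $\mathcal E$, expert $m$ is removed only when $V^m>B$. Since $V^m\le3LT$, the budget doubles at most $\log_2T$ times.

For each budget, the counting rule allows at most $8L(1+\log_2M)$ failed pilots. At most $\log_2T+2$ epochs are completed, because a cheap path of length $T$ exhausts the horizon. So on $\mathcal E$ the horizon is reached within $L^3$ epochs, and the final arbitrary batch is not used.

By Ville's inequality, $V^m$ exceeds a given $B$ in some virtual epoch with probability at most $L^3R/B$. Summing over at most $L$ budgets, the largest budget satisfies
$$\mathbb E[B_{\max}\mathbb I(\mathcal E)]\le L^2\sqrt T+2L^4R.\tag{6}$$

**Step 5: regret of a batch.** Work on $\mathcal E$, and suppose that a pilot of size $b$ passes. For each point $z$, at least half of $\mathcal G$ has $\Delta^a(z)\le w(z)$. So at least a quarter of $\mathcal G$ both counts $z$ and does not object. Gaps are nonnegative, so summing over the non-objectors gives
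$$r_b/4\le L^{53}B+\sqrt{LT}+b(f^*-\underline f).$$
Here $b\le L^{29}n$, so (5) bounds the last term by $L^{29}U$.

The next batch is either a pilot of size $2b$ or the main batch, whose size is below $2b$. By (h), its gap is at most $8r_b+9L^3$. The first pilot of a round has gap at most $2L$. Thus every batch has gap $O(L^{53}B_{\max}+L^{29}U)$.

Multiply by $L^{40}$ and apply (4) and (6). The expected regret on $\mathcal E$ is $O(L^{97}(R+\sqrt T))$. Off $\mathcal E$, the regret is at most $2T\|f\|_\infty$, which contributes at most one by the Cauchy–Schwarz inequality. ∎

#### 6.1.1 Proof of Lemma 1

Put $\delta=2Ne^{-L/2}$. Let $\zeta$ be a centered Gaussian vector on $\mathcal X$ with standard deviations $\sigma(x)\le2$. Summing the Gaussian tails over the coordinates shows that, for any random index $u$,
$$\mathbb E|\zeta(u)|\le\sqrt L\,\mathbb E\sigma(u)+\delta.\tag{7}$$

**Lemma 4.** *Let $u$ be any random index, possibly depending on $f\sim P$, and let $x$ be fixed. With $\eta=\mathbb E[f^*-f(u)]+\Delta(x)+\delta$,*
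$$\mathbb E\,s(u,x)\le26\sqrt L\,\eta,\qquad \mathbb E\,\Delta(u)\le27L\,\eta.$$

*Proof.* Let $z=f-f(x)$ and $\zeta=z-\mathbb Ez$. Let $\zeta'$ be a copy of $\zeta$ that is independent of $(f,u)$. For $\theta=1/(5\sqrt L)$, the vector
$$z'=\mathbb Ez+\sqrt{1-\theta^2}\,\zeta+\theta\zeta'$$
has the law of $z$. Since $z'(x)=0$ and the negative part of $z(u)$ is at most $f^*-f(u)$,
$$\max z'\ge(z'(u))_+\ge\theta(\zeta'(u))_+-(f^*-f(u))-\theta^2|\zeta(u)|.$$
Take expectations, and use $\mathbb E\max z'=\Delta(x)$ and (7). This gives
$$\theta\big((2\pi)^{-1/2}-1/5\big)\,\mathbb Es(u,x)\le\eta,$$
which proves the first bound. The second follows from $\mathbb E\Delta(u)=\mathbb E[f^*-f(u)]+\mathbb E\zeta(u)$ and (7). ∎

Part (i) of Lemma 1 follows by applying Lemma 4 to each query, with $x$ minimizing $\Delta$, and summing.

For (ii), suppose that $tG>L^2(V+1)$. Then $G>1/T$, and some step $r\le t$ has expected regret below $G/L^2$. Let $\mathcal D$ be the history before step $r$, together with $x_r$. Given $\mathcal D$, write $f=\mu_{\mathcal D}+\xi$ with $\xi\sim\mathcal N(0,\Sigma_{\mathcal D})$.

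Draw $\xi'\sim\mathcal N(0,\Sigma-\Sigma_{\mathcal D})$, conditionally independent of $\xi$. Then $f'=\mu+\xi+\xi'$ has law $P$ and is independent of $\mathcal D$. Its maximizer $u$ therefore has law $\pi$ and is independent of $\mathcal D$. Moreover,
$$f(u)=f'(u)+(\mu_{\mathcal D}-\mu)(u)-\xi'(u),$$
and the middle term has mean zero.

Define $d(v)\ge0$ by $d(v)^2=s(v,\hat x)^2-s_{\nu_{r-1}}(v,\hat x)^2$. This is the conditional variance of $\xi'(v)-\xi'(\hat x)$. By (7),
$$\mathbb E[f^*-f(u)]=\mathbb E[\xi'(u)-\xi'(\hat x)]\le\sqrt L\,\mathbb Ed(u)+\delta.$$
Apply Lemma 4 conditionally on $\mathcal D$, with fixed point $x_r$, and average:
$$G\le\mathbb E\Delta(u)=\mathbb E[f^*-\mu_{\mathcal D}(u)]\le27L\big(\sqrt L\,\mathbb Ed(u)+G/L^2+2\delta\big).$$
Hence $\mathbb Ed(u)\gtrsim G/L^{3/2}$.

Lemma 4 applied to the maximizer of $f$ gives $\Phi\lesssim\sqrt L\,G$. Finally, $s-s_{\nu_{r-1}}\ge d^2/(2s)$ and $\mathbb Es(u,\hat x)\le\Phi$. The Cauchy–Schwarz inequality yields
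$$\mathbb E\,\mathrm{pr}(\nu_t)\ge\frac{(\mathbb Ed(u))^2}{2\Phi^2}\gtrsim L^{-4},$$
which exceeds $L^{-5}$. ∎

#### 6.1.2 Proof of Lemma 2

We first compare two Gaussian laws $P=\mathcal N(\mu,\Sigma)$ and $P'=\mathcal N(\mu',\Sigma')$, with variances at most one and means bounded by $L$. Put $D=\Sigma'-\Sigma$ and $\epsilon=L^{-16}$.

For queries $x_1,\dots,x_t$, let $\mathbf E$ be the matrix selecting those coordinates, and let $\mathbf C=\mathbf I+\mathbf E\Sigma\mathbf E^\top$. Write the $s$th standardized prediction error under $P$ as $e_s=b_s^\top(\mathbf y-\mathbf E\mu)$. The vector $b_s$ depends only on $x_1,\dots,x_s$ and is supported on the first $s$ coordinates. Also $\mathbf C^{-1}=\sum_{s\le t}b_sb_s^\top$. Set
$$\beta_s=\mathbf E^\top b_s,\qquad H(\nu_t)=\mathbf E^\top\mathbf C^{-1}\mathbf E=\sum_{s\le t}\beta_s\beta_s^\top,$$
$$v_0=\mu'-\mu,\qquad v_s=D\beta_s\quad(s\ge1).$$
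Primes denote the same objects for $P'$.

Let $\|\cdot\|_*$ be the RKHS norm of $\Sigma'$, so that $|g(x)|\le\|g\|_*$. For any design $\omega$, define
$$\|v\|_\omega^2=\min_g\Big\{\|g\|_*^2+\sum_x\omega(x)(v(x)-g(x))^2\Big\}.\tag{8}$$
This quadratic form increases with $\omega$. For integer $\omega$ it equals $v^\top H'(\omega)v$, by the ridge regression identity.

**Lemma 5 (Adaptive testing).** *Run a policy until a stopping time $\tau\le T$. Let $\bar\nu_t$ be $\mathcal F_{t-1}$-measurable designs, and put*
$$S_t=\|v_0\|^2_{\bar\nu_1}+\sum_{s=1}^t\|v_s\|^2_{\bar\nu_s}.$$
*Suppose that, on $\{t\le\tau\}$, we have $\mathbb E_P[\nu_\tau\mid\mathcal F_{t-1}]\le4\bar\nu_t$ and $S_t\le\epsilon$. Then the transcript laws $Q,Q'$ on $\mathcal F_\tau$ under $P,P'$ satisfy $\mathrm{KL}(Q\|Q')\lesssim L\epsilon$.*

*Proof.* Expectations are under $P$, where $e_t$ is standard Gaussian given $\mathcal F_{t-1}$. Define the martingale $\psi_t=v_0+\sum_{s=1}^te_sv_s$. Let $r_t$ be the ratio of the predictive variances of $y_t$ under $P$ and $P'$.

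We have $\mathbf y-\mathbf E\mu=\sum_se_s\mathbf Cb_s$ and $\mathbf C=\mathbf C'-\mathbf ED\mathbf E^\top$. Also $b_t'^\top\mathbf C'b_s=0$ for $s<t$, while $b_t'^\top\mathbf Cb_t=r_t^{1/2}$ and $b_t'^\top\mathbf C'b_t=r_t^{-1/2}$. Therefore
$$e_t'=r_t^{1/2}e_t-\beta_t'^\top\psi_{t-1},\qquad \beta_t'^\top v_t=r_t^{-1/2}-r_t^{1/2}.$$
Since $r-1-\log r\le(r-1)^2/r$, the divergence at step $t$ is
$$\tfrac12\big[(\beta_t'^\top\psi_{t-1})^2+r_t-1-\log r_t\big]\le\tfrac12\,\mathbb E\big[(\beta_t'^\top\psi_t)^2\mid\mathcal F_{t-1}\big].$$
Now $\|\psi_t\|^2_{\nu_t}=\|\psi_t\|^2_{\nu_{t-1}}+(\beta_t'^\top\psi_t)^2$. The conditional mean of the first term is at least $\|\psi_{t-1}\|^2_{\nu_{t-1}}$. Summing over $t\le\tau$ gives
$$\mathrm{KL}(Q\|Q')\le\tfrac12\mathbb E\|\psi_\tau\|^2_{\nu_\tau}\le\mathbb E\|v_0\|^2_{\nu_\tau}+\mathbb E\|\psi_\tau-v_0\|^2_{\nu_\tau}.\tag{9}$$

The norm in (9) is chosen adaptively. We handle this by splitting each increment at the time it occurs. Write $v_s=g_s+k_s$, where $g_s$ attains (8) for the design $\bar\nu_s$, and $\bar\nu_0:=\bar\nu_1$. Using $g_0$ in (8) bounds the first term on the right of (9) by $4\epsilon$.

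For the second term, use $g=\sum_{s=1}^\tau e_sg_s$. Put $X(x)=\sum_{s=1}^\tau e_sk_s(x)$ and $Y(x)=\sum_{s=1}^\tau k_s(x)^2$. Orthogonality of martingale increments gives
$$\mathbb E\|\psi_\tau-v_0\|^2_{\nu_\tau}\le\mathbb E\sum_{s=1}^\tau\|g_s\|_*^2+\mathbb E\sum_x\nu_\tau(x)X(x)^2.$$
The first sum is at most $\epsilon$.

For predictable weights on conditionally standard Gaussian increments, the self-normalized inequality [19] states that, for any $c>0$,
$$\mathbb E\Big[(1+Y/c)^{-1/2}\exp\frac{X^2}{2(c+Y)}\Big]\le1.$$
Here $\|b_s\|_2\le1$, so $|v_s(x)|\le2\sqrt T$. Also $|g_s(x)|\le1$, so $Y(x)\le9T^2$. Take $c=e^{-L/4}$. Then $\mathbb E(X^2-L(c+Y))_+$ is negligible for each $x$. Up to a negligible term,
$$\mathbb E\sum_x\nu_\tau(x)X(x)^2\le L\,\mathbb E\sum_{s=1}^\tau\sum_x\nu_\tau(x)k_s(x)^2\le4L\,\mathbb E\sum_{s=1}^\tau\sum_x\bar\nu_s(x)k_s(x)^2\le4L\epsilon.$$
The middle step conditions the $s$th summand on $\mathcal F_{s-1}$. ∎

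**Lemma 6 (Rounding).** *Fix a path $\nu$ with its vectors $v_0,\dots,v_\ell$, and put $F(\omega)=\sum_{s=0}^\ell\|v_s\|_\omega^2$. If $F(\nu^+)>\epsilon$, then $\omega=\nu+\mathrm{Poisson}(\nu^+)$ satisfies $\mathbb E\,h_\omega^2(P,P')\gtrsim\epsilon/L^2$.*

*Proof.* For integer $\omega\ge\nu$,
$$F(\omega)\le I(\omega):=v_0^\top H'(\omega)v_0+\mathrm{tr}\big(DH(\omega)DH'(\omega)\big).$$
The trace equals $\sum_iz_i$, where $z_i=(\lambda_i-1)^2/\lambda_i$ and the $\lambda_i$ are the eigenvalues of $\mathbf C^{-1}\mathbf C'$. The Hellinger formula for Gaussians reads
$$1-h_\omega^2=\prod_i(1+z_i/4)^{-1/4}\exp\Big(-\tfrac14v_0^\top\mathbf E^\top(\mathbf C+\mathbf C')^{-1}\mathbf Ev_0\Big).$$
If $\sum_iz_i\le1/2$, then all $\lambda_i$ lie in $[1/2,2]$. Otherwise $h_\omega^2$ is bounded below by a constant. In both cases $h_\omega^2\gtrsim\min(1,I(\omega))$.

We may therefore assume $I(\nu)\le1/2$, so that $H(\nu)\preceq2H'(\nu)$. Since $\Sigma H\Sigma\preceq\Sigma$ and $\Sigma'H'\Sigma'\preceq\Sigma'$,
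$$\sum_{s=0}^\ell v_s(x)^2=v_0(x)^2+(DH(\nu)D)(x,x)\le4L^2+6.$$

For integer $\omega$, let $q(x)$ be the sum over $s$ of the squared residuals at $x$ in (8). Adding one query at $x$ increases $F$ by $q(x)$ divided by the predictive variance under $P'$. That variance lies in $[1,2]$.

Suppose that $F(\omega)\le\epsilon/2$. Then $q(x)\le2\sum_sv_s(x)^2+2F(\omega)\le9L^2$. Reusing the minimizers for $\omega$ in (8) gives $F(\nu^+)\le F(\omega)+q(\nu^+)$, and hence $q(\nu^+)\ge\epsilon/2$.

Now add the Poisson points to $\nu$ over a unit time interval, and stop when $F$ first exceeds $\epsilon/2$. If stopping has probability at least $1/2$, then $\mathbb E\min(1,F)\ge\epsilon/4$. Otherwise, $F$ has drift at least $\epsilon/4$ before stopping, so its stopped value has mean at least $\epsilon/8$. That value is at most $10L^2$. In both cases $\mathbb E\min(1,F)\gtrsim\epsilon/L^2$. ∎

We can now prove Lemma 2. For each $a\in\mathcal G$, take $P=P^m$ and $P'=P^a$, and let $S^a_t$ be formed from the forecasts in s2). If $S_\ell^a>\epsilon$, then $F(\nu^+)>\epsilon$. Lemma 6 and (2) give
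$$\frac1{|\mathcal G|}\sum_a\bar Q(S^a_\ell>\epsilon)\lesssim\frac{L^2}{\epsilon}\big(\mathrm{sep}(m)+L^{-27}\big)\lesssim L^{-8}.\tag{10}$$

Let $\Lambda_t=d\bar Q/dQ^m$ on $\mathcal F_t$. Let $\tau_0$ be the first time that $\Lambda_t\notin[1/2,2]$, capped at $\ell$. Let $\tau_a$ be the first $t\ge0$ with $S^a_{t+1}>\epsilon$, capped at $\tau_0$. These are stopping times, because $S_{t+1}^a$ is $\mathcal F_t$-measurable.

For $s\le t$, the event $A=\{x_t=x,\ t\le\tau_a\}$ lies in $\mathcal F_{t-1}$. On it, $\Lambda_{t-1}/\Lambda_{s-1}\ge1/4$. Hence $Q^m(A\mid\mathcal F_{s-1})\le4\bar Q(A\mid\mathcal F_{s-1})$. Summing over $t$ and adding the queries already made gives
$$\mathbb E_{Q^m}[\nu_{\tau_a}\mid\mathcal F_{s-1}]\le4\bar\nu_s.$$
So Lemma 5 applies at $\tau_a$.

By Pinsker's inequality, the total variation distance between $Q^m$ and $Q^a$ on $\mathcal F_{\tau_0}$ is at most
$$O(\sqrt{L\epsilon})+Q^m(\tau_a<\tau_0)\le O(L^{-15/2})+2\bar Q(S_\ell^a>\epsilon).$$
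The last step uses $\Lambda_{\tau_a}\ge1/2$ on $\{\tau_a<\tau_0\}$. Averaging over $a$ and using (10), the distance $\eta$ between $Q^m$ and $\bar Q$ on $\mathcal F_{\tau_0}$ is $O(L^{-15/2})$.

Finally, $\mathbb E_{Q^m}|\Lambda_{\tau_0}-1|=2\eta$, so $Q^m(\tau_0<\ell)\le4\eta$. Thus $\mathrm{TV}(Q^m,\bar Q)\le5\eta\le L^{-7}$. ∎

### 6.2 Proof of Theorem 2

After each batch of EGP-R, make $K-1$ arbitrary evaluations and ignore their outputs. The outputs of the batch are then all available. The added regret is at most $2L^{40}K\,\mathbb E\|f\|_\infty\le L^{41}K$.

For the continuous case, consider two functions with $\|f-f'\|_\infty=\eta$. Under any policy, their transcripts differ by at most $\eta\sqrt T/2$ in total variation, by Pinsker's inequality. Their expected regrets therefore differ by at most
$$2T\eta+T^{3/2}\eta\|f\|_\infty.$$
So two priors that can be coupled with $\mathbb E\eta^2\le T^{-4}$ give regrets within $O(1)$ of each other, provided that $\mathbb E\|f\|^2_\infty=O(1)$.

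By Hölder continuity and Dudley's entropy bound, this moment condition holds uniformly in $\alpha$. The same bound shows that rounding $x$ to a grid of mesh $T^{-O(1)}$ provides such a coupling.

On the grid, couple two priors through the symmetric square roots of their covariances. The Powers–Størmer inequality $\|\Sigma^{1/2}-\Sigma'^{1/2}\|_F^2\le\|\Sigma-\Sigma'\|_{\rm tr}$ shows that rounding $\alpha$ to mesh $T^{-O(1)}$ also provides such a coupling. Hence $\log(MN)=O(\log 2T)$.

Apply the finite result to $\mathsf A$ with its queries rounded to the grid. The $O(1)$ errors are absorbed by enlarging the constant in $L$. ∎

### 6.3 Proof of Theorem 3

All experts below have zero covariance, so each is a single function.

**Part (a).** Choose $W=2^k\in[2T,4T)$. An expert is a sequence $(j_1,\dots,j_r)$ of $k$-bit strings, and $j_0$ is fixed. The points are $(i,j,l)$ for $0\le i<r$ and $1\le l\le k$, together with $(r,j)$, where $j$ ranges over the $k$-bit strings. Call the first coordinate the *layer*.

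The value at $(i,j_i,l)$ is minus the $l$th bit of $j_{i+1}$. The value at $(r,j_r)$ is one. All other values are zero. A sequential policy reads the strings in turn, using $O(\log T)$ evaluations per bit, and has regret $O(r\log^2T)$.

For a batched policy, consider a modified run in which each query of batch $b$ to a layer $i\ge b$ is answered with pure noise. By induction, the queries of batch $b$ are then independent of $(j_b,\dots,j_r)$. So each such query has second coordinate $j_i$ with probability $1/W$. With probability at least $1-T/W\ge1/2$, none does.

On that event, the true run coincides with the modified run, and its first $r$ batches miss the maximizer. Every other point has gap at least one, which proves both lower bounds.

**Part (b).** Put
$$q=\lceil(RT/J)^{2/3}\rceil,\qquad M=2Jq,\qquad \theta=q^{-1/2},\qquad \varepsilon=\sqrt q/T.$$
The points are $u_1,\dots,u_M$ and $z_1,\dots,z_M$. Under expert $j$,
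$$f(u_i)=\begin{cases}0,&i<j,\\-1,&i=j,\\-\theta,&i>j,\end{cases}\qquad f(z_i)=\begin{cases}\varepsilon,&i=j,\\-1,&i\ne j.\end{cases}$$
A sequential policy scans $u_1,u_2,\dots$, using $O(\log T)$ evaluations each, until it finds the value $-1$ at $u_j$. It then plays $z_j$. Since $\varepsilon M\le6R$, its regret is $O(R\log T)$.

Fix a policy with at most $J$ batches. Let $\tau_j$ be the first batch containing $u_j$ or $z_j$. Let $A_j$ be the event that either $\tau_j=\infty$, or $\tau_i=\tau_j$ for at least $q$ indices $i>j$. Each batch accounts for at most $q$ indices at which $A_j$ fails. So in every run, $A_j$ holds for at least half of the indices. Under expert $j$, the regret on $A_j$ is at least $\min(\varepsilon T,\theta q)=\sqrt q$.

Compare expert $j$ with the function that equals $0$ on all $u_i$ and $-1$ on all $z_i$. The event $A_j$ is determined by the policy's randomness and the outputs before batch $\tau_j$. For those outputs, the two functions differ only at the $u_i$ with $i>j$. Each such evaluation adds $\theta^2/2$ to the Kullback–Leibler divergence and at least $\theta$ to the regret. So the divergence is at most $\theta\,\mathcal{BR}_j/2$.

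Pinsker's and Jensen's inequalities now give
$$\mathcal{BR}\ge\sqrt q\,\Big(\tfrac12-\tfrac12\sqrt{\theta\,\mathcal{BR}}\Big).$$
This forces $\mathcal{BR}\ge\sqrt q/4\ge\frac14(RT/J)^{1/3}$. ∎
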